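\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}.}

\begin{document}

\begin{center}
\textbf{\Large Quasi Maximum-Likelihood Estimation of Dynamic Panel\\[2pt] Data Models without an Identification Condition}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies the global maximizer of the levels quasi likelihood of a $p$th-order dynamic panel data model with regressors, individual effects, and time-series heteroskedasticity. Identification is not assumed. The autoregressive roots, initial conditions, and effects are arbitrary, and the number of periods $T\ge3$ can be fixed or grow. The quasi likelihood always determines the coefficients up to at most two points, with bounds that do not depend on $T$. The quasi maximum-likelihood (QML) estimator satisfies an oracle inequality in which, for errors that are homogeneous across individuals, estimating the $T$ variances costs nothing as long as $T=o(N)$. For pure autoregressions, the estimator thus attains the order of precision of the Gaussian model at every parameter value, including singular and unidentified ones. Away from such values it is asymptotically normal without bias correction. Finally, the likelihood ratio, with half an extra degree of freedom and a safeguard against the second point, gives a uniformly valid confidence set.
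\end{abstract}

\section{Introduction}

Quasi maximum likelihood (QML) is a leading alternative to the generalized method of moments for dynamic panels. Phillips (2017) proved that the levels QML estimator of a $p$th-order model with regressors is consistent and asymptotically normal under arbitrary initial conditions and time-series heteroskedasticity. His theorems assume that the limiting Hessian is negative definite. They concern a maximizer over an unspecified neighborhood of the true parameter, and they hold $T$ fixed. They therefore leave open what happens when one simply maximizes the quasi likelihood of a given panel.

Work on the first-order model shows that a good deal can happen. The likelihood can be bimodal (Bun et al. 2017). At a unit root the Hessian can be singular, and the rate of convergence then falls to $N^{1/4}$ (Kruiniger 2013; Ahn and Thomas 2023). If the error variances change geometrically, two parameter values can fit equally well (Alvarez and Arellano 2022; see also Sentana 2024). Bai and Mones (2025) prove generic global identification of a first-order model with interactive effects. Kruiniger (2025) and Andrews et al. (2026) construct uniformly valid score and moment tests for first-order models with regressors, and Kruiniger notes that likelihood-ratio tests often lack correct uniform size. These results are for fixed $T$. For large $T$, Alvarez and Arellano (2003) and Bai (2013) treat stable first-order models, and Norkut\.e and Westerlund (2021) treat near unit roots with interactive effects. To my knowledge, no existing theory for the estimator is uniform over roots and panel lengths.

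This paper provides such a theory. Theorem 1 shows that all coefficient vectors that fit well lie near one of at most two points, whatever the lag order and the number of regressors. In a long panel, identification can be weak only if an autoregressive root is within $O(1/T)$ of one \emph{and} the residual variance of the effects is $O(1/T)$.

Theorem 2, the main result, bounds the Kullback--Leibler loss of the global maximizer. For pure autoregressions with errors that are homogeneous across individuals, the loss is $O_p(1/N)$ for every $T=o(N)$. Counting parameters would suggest $T/N$. The improvement holds even where the information matrix is singular. Theorem 3 gives asymptotic normality under a weak condition on the strength of identification.

The paper also examines inference. Theorem 4 shows that the usual likelihood-ratio test can over-reject, and it gives a simple modification that is valid uniformly over roots, effects, initial conditions, variance profiles, and panel lengths.

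\section{Levels QML and Identification}

The model is
\begin{equation}
y_i=Y_i\delta_0+X_i\beta_0+c_i\iota+v_i\qquad(i=1,\ldots,N).
\end{equation}
Here $y_i=(y_{i1},\ldots,y_{iT})'$, the columns of $Y_i$ are its first $p$ lags, $X_i$ is $T\times K$, and $\iota$ is a vector of ones. Let $z_i$ collect $y_{i0},\ldots,y_{i,1-p}$ and the elements of $X_i$. The analysis is conditional on the $z_i$ and $c_i$, which are treated as arbitrary constants. Put $W_i=(Y_i,X_i)$, $\varphi=(\delta',\beta')'$, and $d=p+K$.

Following Chamberlain (1982) and Phillips (2010, 2017), augment the regression with a control function. The quasi log-likelihood is
\[
l=-\frac N2\ln\det\Omega-\frac12\sum_i\varepsilon_i'\Omega^{-1}\varepsilon_i,\qquad
\varepsilon_i=y_i-W_i\varphi-\iota(\mu+z_i'\theta),
\]
where $\Omega=\alpha\iota\iota'+\diag(\sigma_1^2,\ldots,\sigma_T^2)$ is positive definite and all $\sigma_t^2>0$. The sign of $\alpha$ is left free. For a fixed $M\ge1$, call $\Omega$ \emph{admissible} if every $\sigma_t^2\in[1/(2M),2M]$. Let $l(\varphi)$ be the maximum of $l$ over $\mu$, $\theta$, and admissible $\Omega$. The QML estimator $\hat\varphi$ is any measurable maximizer of $l(\varphi)$ over all of $\mathbb R^d$. Set $LR(\varphi)=2[l(\hat\varphi)-l(\varphi)]$, $h=\varphi-\varphi_0$, and $\hat h=\hat\varphi-\varphi_0$.

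Some more notation is needed. Write $\av{\cdot}=N^{-1}\sum_i(\cdot)$ and $Q=I-\iota\iota'/T$. Let $Z$ have rows $(1,z_i')$, let $m\le KT+p+1$ be its rank, let $M_Z$ be its residual projection, and put $n=N-m$. Define
\[
a=M_Z(c_1,\ldots,c_N)',\qquad \alpha_0=a'a/n,\qquad \sigma_{0t}^2=\av{Ev_{it}^2},\qquad u_i=a_i\iota+v_i,
\]
$\Sigma_0=\diag(\sigma_{0t}^2)$, and $\Omega_0=\alpha_0\iota\iota'+\Sigma_0$. Factor $\delta_0(x)=1-\sum_j\delta_{0j}x^j=\prod_{j=1}^p(1-\rho_jx)$, and define $b_j=b_j(h)$ by
\[
\sum_{j\ge1}b_jx^j=(h_1x+\cdots+h_px^p)/\delta_0(x).
\]
Let $B=B(h)$ be the strictly lower triangular $T\times T$ matrix with $b_j$ on its $j$th subdiagonal. Recursive substitution gives $W_ih=Bu_i+R_i$, where $R_i=R_i(h)$ is linear in $h$ and affine in $z_i$. Put $A=I-B$ and $\Omega_h=A\Omega_0A'$.

The size of $h$ will be measured in two ways. The first is the within variation of $W_ih$,
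\[
r(h)^2=\tr(QB\Omega_0B')+\av{|QR_i|^2}.
\]
For the second, let $w_t=1/\sigma_t^2$, $\pi=w/\iota'w$, and $Q_w=\diag(w)-w\pi'$, and define
\[
\KK(h,\Omega)=\ln\frac{\det\Omega}{\det\Omega_0}+\tr(\Omega^{-1}\Omega_h)-T+\av{R_i'Q_wR_i},\qquad D(h)=\inf_\Omega\KK(h,\Omega).
\]
The infimum is over all $\Omega$ of the stated form, admissible or not.

To interpret $D$, consider the Gaussian model that QML fits, and its member with coefficients $\varphi_0$ and $u_i\sim\mathcal N(0,\Omega_0)$. Then $ND(h)/2$ is the smallest Kullback--Leibler divergence from that member to one with coefficients $\varphi_0+h$. In this model, the worst-case error probabilities of any test of $\varphi_0$ against $\varphi_0+h$ therefore sum to at least $\frac12e^{-ND(h)/2}$ (Tsybakov 2009, Section 2.4). Values with $ND(h)=O(1)$ cannot be reliably told apart from the truth.

The first two conditions are as follows.
\begin{description}
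\item[C1:] The $v_{it}$ are independent over $i$ and $t$, with $Ev_{it}=0$, $Ev_{it}^8\le M$, and $\sigma_{0t}^2\ge1/M$.
\item[C2:] $T\ge3$, $m<N$, and $r(h)>0$ for $h\ne0$.
\end{description}
The last part of C2 only excludes exact collinearity of the demeaned regressors. Throughout, $c$ and $C$ are positive constants that depend only on $M$, $p$, and $K$. For a sufficiently small constant $\epsilon_0$ of this kind, let $\DD$ be the set of $h$ such that $\KK(h,\Omega)\le\epsilon_0$ for some admissible $\Omega$.

\head{Theorem 1} Assume C1 and C2.
\begin{description}
\item[(a)] $r(h)^2\le C[1+\KK(h,\Omega)]$ for all $h$ and all admissible $\Omega$.
\item[(b)] There is a point $h^*\in\DD$ such that every $h\in\DD$ satisfies
\[
r(h-h^\circ)^4\le CD(h)
\]
for $h^\circ=0$ or $h^\circ=h^*$. If $T>p$, the first $p$ elements of $h-h^\circ$ are at most $C(1+|\delta_0|)[\sqrt{D(h)/T}+D(h)^{1/4}/T]$ in absolute value.
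\item[(c)] $D(h)\ge c\,r(h)^2$ on the intersection of $\DD$ with some hyperplane through the origin. The inequality holds on all of $\DD$ if
\[
T\alpha_0\ge C\qquad\text{or}\qquad T\min(1,|1-\rho_1|,\ldots,|1-\rho_p|)\ge C.
\]
\end{description}

\noindent\textbf{Proof}. See Appendix A.

\bigskip
Thus the identified set has at most two points, and the concentrated Hessian loses at most one rank. Explosive roots and seasonal unit roots that stay away from one cause no difficulty in long panels. Neither does a large variance of the effects.

Both the second point and the fourth power are needed. Let $p=1$, $K=0$, $\delta_0=1$, $c_i=0$, and $\sigma_{0t}^2=\gamma^t$. Then $QR_i=0$ and
\begin{equation}\label{example}
(\Omega_h)_{ts}=-h\gamma+h(h+1-\gamma)\sum_{j=1}^{s-1}\gamma^j\qquad(t>s).
\end{equation}
For $\gamma<1$ we get $D(\gamma-1)=0$. The random walk cannot be distinguished from a stable model with $\delta=\gamma$, $\alpha=\gamma(1-\gamma)$, and $\sigma_t^2=\gamma^{t+1}$. This is the case found by Alvarez and Arellano (2022). For $\gamma=1$, Eq.~(\ref{example}) and Lemma B.5 give $D(h)\le Cr(h)^4\le C(Th)^4$ for $T|h|\le c$.

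\section{The Global QML Estimator}

Limits are taken along arbitrary sequences of designs in which only $M$, $p$, and $K$ are fixed. The conclusions are therefore uniform in everything else. Call the errors \emph{homogeneous} if $Ev_{it}^2$ and $Ev_{it}^3$ do not depend on $i$; they may depend on $t$. Set $\bar m=m$ for homogeneous errors and $\bar m=m^2+T$ otherwise. The second case allows conditional heteroskedasticity.

\head{Theorem 2} Assume C1, C2, and
\begin{description}
\item[C3:] $N\to\infty$ and $(T+\bar m)/N\to0$.
\end{description}
Then, with probability approaching one, $\hat\varphi$ exists and $\hat h\in\DD$. Moreover,
\[
ND(\hat h)+LR(\varphi_0)=O_p\big(1+\bar m\,r(\hat h)^2\big).
\]

\noindent\textbf{Proof}. See Appendix B.

\bigskip
For homogeneous errors, C3 says only that $T/N\to0$. Because $r$ is bounded on $\DD$, Theorem 2 gives $ND(\hat h)=O_p(1)$ whenever $\bar m$ is bounded. That covers all designs with bounded $T$, and all pure autoregressions with homogeneous errors. In these cases the estimator reaches the resolution limit described in Section 2. If also $T>p$ and $\delta_0$ is bounded, Theorem 1 gives
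\[
\min(|\hat\delta-\delta_0|,|\hat\delta-\delta^*|)=O_p\big((NT)^{-1/2}+N^{-1/4}T^{-1}\big),
\]
where $\delta^*$ corresponds to $h^*$. The example with $\gamma=1$ shows that the second term cannot be improved in the Gaussian model.

With regressors and growing $T$, the control function has many terms, and they account for the factor $\bar m$. This factor is harmless unless identification is weak. Measure the strength of identification by
\[
s_N=\inf\{D(h)/r(h)^2:\ h\in\DD,\ h\ne0\}.
\]
Let $\mathcal J=\frac12\partial^2D(0)/\partial h\partial h'$, which is the efficient information for $\varphi$ in the Gaussian model. Let $\mathcal I$ be the variance of the efficient quasi score, given in Appendix C.

\head{Theorem 3} Assume C1--C3, $Ns_N/(\sqrt N+\bar m)\to\infty$, and
\begin{description}
\item[C4:] $Ev_{it}^2\ge1/M$, and the largest leverage in the matrix with rows $(1,z_i',c_i)$ tends to zero.
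\end{description}
Then $\sqrt N\,\mathcal I^{-1/2}\mathcal J(\hat\varphi-\varphi_0)\overset{d}{\to}\mathcal N(0,I_d)$. For homogeneous errors, $\mathcal J^{-1/2}\mathcal I\mathcal J^{-1/2}\to I_d$ and $LR(\varphi_0)\overset{d}{\to}\chi^2_d$.

\bigskip\noindent\textbf{Proof}. See Appendix C.

\bigskip
The condition on $s_N$ is automatic in either case of Theorem 1(c). No bias correction is needed, and neither is a restriction such as $N/T^3\to0$. For homogeneous errors the estimator attains the Gaussian information bound whatever their skewness and kurtosis. For fixed dimension, this kind of robustness is familiar from factor analysis (Anderson and Amemiya 1988).

\section{Likelihood-Ratio Inference}

Let $\bar\chi^2_d$ be the equal mixture of $\chi^2_d$ and $\chi^2_{d+1}$, and let $x_\tau$ be its $1-\tau$ quantile. Put $\hat r(h)^2=\av{|QW_ih|^2}$ and
\[
\mathcal C=\big\{\varphi:\ LR(\varphi)\le x_\tau+m\ln(N/m)\,\hat r(\varphi-\hat\varphi)^2\big\}.
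\]

\head{Theorem 4} Assume C1--C4 and homogeneous errors.
\begin{description}
\item[(a)] For every $x>0$ and every sequence $\epsilon_N\to0$,
\[
\limsup P\big(LR(\varphi_0)>x,\ m\,r(\hat h)^2\le\epsilon_N\big)\le P(\bar\chi^2_d>x).
\]
\item[(b)] $\liminf P(\varphi_0\in\mathcal C)\ge1-\tau$.
\item[(c)] With probability approaching one, $\mathcal C-\varphi_0\subset\DD$. With suprema over $h\in\mathcal C-\varphi_0$,
\[
\sup ND(h)=O_p\big(1+m\ln(N/m)\sup r(h)^2\big).
\]
If $Ns_N/[\sqrt N+m\ln(N/m)]\to\infty$, then $N(\varphi-\hat\varphi)'\mathcal J(\varphi-\hat\varphi)\le x_\tau+o_p(1)$ uniformly on $\mathcal C$.
\item[(d)] There are designs with $d=m=1$ and $r(\hat h)\overset{p}{\to}0$ for which $LR(\varphi_0)\overset{d}{\to}Z_1^2+\max(0,2Z_2-1)$, where $Z_1$ and $Z_2$ are independent standard normal variables. Hence $\chi^2_d$ critical values are not valid.
\end{description}

\noindent\textbf{Proof}. See Appendix C.

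\bigskip
The half degree of freedom has a geometric source. The model can bend in only one direction, and it bends to one side, so locally it lies in a half-space of dimension $d+1$. Mixtures of this form go back to Chernoff (1954), and they arise at exact singularities in Rotnitzky et al. (2000). Andrews and Mikusheva (2016) use curvature to bound test statistics under weak identification.

The last term in the definition of $\mathcal C$ protects against an estimate that lands at the second point. It vanishes under strong identification. For $d=1$ and $\tau=0.05$ we have $x_\tau=5.14$, so in that case the interval is asymptotically at most 16 percent longer than the usual one.

\section{Conclusions}

This paper developed a theory for the global levels QML estimator that requires no identification or stationarity condition and that covers short and long panels together. The quasi likelihood leaves at most two candidate values. The estimator adapts to the information in the design, and a modified likelihood ratio gives uniformly valid inference.

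The results have limits. Phillips (2017) allows a general $\Omega_0$ and needs fewer moments, whereas the errors here are independent with eight moments. The confidence set requires homogeneous errors, and I do not claim that the term involving $\bar m$ is sharp. Time effects, panels with $T$ comparable to $N$, and the computation of the global maximizer are not treated.

\section*{Appendix A: Theorem 1 Proof}

Below, $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ are the Euclidean, operator, and Frobenius norms, and $\psi(x)=x-1-\ln x$. Call $\Omega$ \emph{moderate} if all $\sigma_t^2\in[1/(4M),4M]$. Let $w_0$ be the true weights and $Q_0=Q_{w_0}$. Direct calculation gives $\pi'\Omega\pi=\alpha+1/\iota'w$ and
\begin{equation}\label{inverse}
\Omega^{-1}=Q_w+\frac{\pi\pi'}{\pi'\Omega\pi},\qquad \det\Omega=(\pi'\Omega\pi)(\iota'w)\prod_t\sigma_t^2.
\end{equation}
Also $x'Q_wx=\min_\mu\sum_tw_t(x_t-\mu)^2=\min_\mu(x-\mu\iota)'\Omega^{-1}(x-\mu\iota)$. Hence $cQ\preceq Q_w\preceq CQ$ for moderate $\Omega$.

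\head{Lemma A.1} A moderate $\Omega$ equals $L\diag(f_s)L'$, where $L$ is unit lower triangular with $L_{ts}=k_s$ for $t>s$, and
\begin{equation}\label{riccati}
k_s=\frac{\alpha w_s}{1+\alpha\sum_{t\le s}w_t},\qquad f_s=\frac{\sigma_s^2}{1-k_s},\qquad f_{s+1}k_{s+1}=f_sk_s(1-k_s).
\end{equation}
We have $f_s\le C$ for $s\ge2$. For $s<T$, $f_s\ge c$ and $|k_s|\le C/\min(s,T-s)$. If $\alpha\ge0$, then $0\le k_s<1$ and $k_s\le C/s$.

\head{Proof} By induction, eliminating the first $s-1$ variables leaves a matrix of the same form with $\alpha$ replaced by $\alpha/(1+\alpha\sum_{t<s}w_t)$. This gives (\ref{riccati}). Positive definiteness means $1+\alpha\iota'w>0$. So $1/\alpha+\sum_{t\le s}w_t$ exceeds $\sum_{t\le s}w_t$ if $\alpha>0$, and is below $-\sum_{t>s}w_t$ if $\alpha<0$. The bounds follow.

\bigskip
From now on $L$, $f_s$, and $k_s$ refer to $\Omega_0$, and $q_s=1-k_s$. For $s<T$, column $s$ of $BL$ consists of $s$ zeros followed by
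\[
g_{sj}=b_j+k_s(b_1+\cdots+b_{j-1})\qquad(j=1,\ldots,T-s).
\]
Let $\bar g_s$ be the mean of these $T-s$ numbers, $e_s^2=\sum_j(g_{sj}-\bar g_s)^2$, and $\ell_s=s(T-s)/T$. Splitting sums of squares gives
\begin{equation}\label{anova}
r^2=\sum_{s<T}f_s(e_s^2+\ell_s\bar g_s^2)+\av{|QR_i|^2}.
\end{equation}
Let $J=\max(1,\lfloor T/4\rfloor)$, and let $\mathcal S$ consist of the $2J$ integers that follow $\lfloor T/4\rfloor$. Then $J\ge T/7$, and $s\ge T/4$ and $T-s\ge J$ for $s\in\mathcal S$. Define a linear form and a seminorm by
\[
\lambda(h)=b_1+\cdots+b_J,\qquad
\Gamma(h)^2=\sum_{s<T}f_se_s^2+\av{|QR_i|^2}+f_1\bar g_1^2\,1\{f_1>C_0\}.
\]
The constant $C_0$ is chosen in the proof of Lemma A.3.

\head{Lemma A.2} $\|B\|_F^2+r^2\le C(\Gamma^2+\lambda^2)$ and $\Gamma^2+\lambda^2\le Cr^2$.

\head{Proof} The sequence $b$ is obtained from $g_{s\cdot}$ by the causal filter $(1-x)/(1-q_sx)$. The absolute coefficients of this filter sum to at most two, and it maps a sequence of ones to $(q_s^{j-1})_{j\ge1}$. Hence
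\begin{equation}\label{geometric}
\sum_{j\le T-s}(b_j-\bar g_sq_s^{j-1})^2\le4e_s^2.
\end{equation}
For $s\in\mathcal S$ and $j\le J$ we have $q_s^{j-1}\ge c$. This is trivial if $J=1$; otherwise $s\ge2$, so $q_s\ge\max(c,1-C/T)$. Put $\phi_s=1/\sum_{j\le J}q_s^{j-1}$, which lies in $[c/T,C/T]$. Summing over $j\le J$ and using (\ref{geometric}) gives
\begin{equation}\label{profile}
|\bar g_s-\phi_s\lambda|\le Ce_s/\sqrt T\qquad(s\in\mathcal S).
\end{equation}
Since $\ell_s\ge cT$ on $\mathcal S$, (\ref{anova}) and (\ref{profile}) give the second inequality of the lemma.

Let $b_*^2=\sum_{j\le J}b_j^2$. By (\ref{geometric}) and (\ref{profile}), $b_*^2\le C(\lambda^2/T+e_s^2)$ on $\mathcal S$. Summing over $\mathcal S$ yields $Tb_*^2\le C(\lambda^2+\Gamma^2)$. Now take any $s<T$. The sequence $q_s^{j-1}$ is nonincreasing and $T-s\le7\min(J,T-s)$, so (\ref{geometric}) gives
\[
\bar g_s^2\sum_{j\le T-s}q_s^{2j-2}\le C(b_*^2+e_s^2).
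\]
The sum on the left is at least $c\min(s,T-s)\ge c\ell_s$, because $k_s\le C/s$. Using (\ref{geometric}) again, $\ell_s\bar g_s^2+\sum_{j\le T-s}b_j^2\le C(b_*^2+e_s^2)$. Sum over $s$ and use (\ref{anova}). Only $f_1$ can be unbounded, and in that case its term is part of $\Gamma^2$.

\head{Lemma A.3} There is a number $\lambda^*$ such that, for every $h$ and every moderate $\tilde\Omega$ with weights $\tilde w$, the quantity $\KK=\KK(h,\tilde\Omega)$ satisfies
\[
\Gamma^2\le C\KK,\qquad r^2+|\tilde w-w_0|^2\le C(1+\KK),\qquad |\lambda(\lambda-\lambda^*)|\le C\sqrt\KK\ \text{ if }\KK\le1.
\]

\head{Proof} Mark the factors of $\tilde\Omega$ with tildes and put $\kappa_s=k_s-\tilde k_s$. The matrix $\tilde L^{-1}AL$ is unit lower triangular. Therefore
\[
\KK=\sum_s\psi(f_s/\tilde f_s)+\sum_sf_s\,x_s'\tilde\Omega^{-1}x_s+\av{R_i'Q_{\tilde w}R_i},
\]
where $x_s$, column $s$ of $AL-\tilde L$, consists of $s$ zeros followed by the numbers $\kappa_s-g_{sj}$. Since $\tilde\Omega^{-1}\succeq cQ$,
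\begin{equation}\label{key}
\sum_s\psi(f_s/\tilde f_s)+\sum_{s<T}f_s[e_s^2+\ell_s(\bar g_s-\kappa_s)^2]+\av{|QR_i|^2}\le C\KK.
\end{equation}

For the first claim it remains to show $f_1\kappa_1^2\le C\KK$ when $f_1>C_0$. If $\KK>1$, use $1-k_1=\sigma_{01}^2/f_1$ and its analogue for $\tilde\Omega$ to get $f_1\kappa_1^2\le C(1+f_1/\tilde f_1)\le C\KK$. If $\KK\le1$, then $\sum_s(\tilde f_s/f_s-1)^2\le C\KK$ and $\tilde f_1\ge cf_1$. Subtracting the two recursions (\ref{riccati}) at $s=1$ gives
\[
f_1\kappa_1(1-k_1-\tilde k_1)=f_2\kappa_2+O(\sqrt\KK).
\]
By (\ref{geometric}) with $j=1$ and (\ref{key}), both $\kappa_1$ and $\kappa_2$ equal $b_1+O(\sqrt\KK)$. For large $C_0$ we have $k_1,\tilde k_1\ge3/4$, so $f_1|\kappa_1|\le C|\kappa_1|+C\sqrt\KK$, with $C$ independent of $C_0$. Taking $C_0$ large gives $f_1|\kappa_1|\le C\sqrt\KK$, as required.

Next, (\ref{profile}) and (\ref{key}) give
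\begin{equation}\label{kappa}
\sum_{s\in\mathcal S}(\kappa_s-\phi_s\lambda)^2\le C\KK/T.
\end{equation}
Because $|\kappa_s|\le C/T$ on $\mathcal S$, we get $\lambda^2\le C(1+\KK)$, and Lemma A.2 bounds $r^2$. For $2\le s<T$, both $f_s$ and $\tilde f_s$ lie in $[c,C]$, so $(\tilde\sigma_s^2-\sigma_{0s}^2)^2\le C[\psi(f_s/\tilde f_s)+k_s^2+\tilde k_s^2]$. Summing bounds $|\tilde w-w_0|^2$.

Finally, let $\KK\le1$. If $T=3$ and $f_1>C_0$, then $|\lambda|=|b_1|\le C\Gamma$, and we take $\lambda^*=0$. Otherwise $c\le f_s\le C$ on $\mathcal S$. With $s$ running over the first $J$ elements of $\mathcal S$, define
\[
\Phi(f,k)=\sum_s\Big[f_{s+J}k_{s+J}-f_sk_s+\sum_{t=s}^{s+J-1}f_tk_t^2\Big].
\]
By (\ref{riccati}), $\Phi(f,k)=\Phi(\tilde f,\tilde k)=0$. Where $f_t=O(1)$ and $k_t=O(1/T)$, we have $\partial\Phi/\partial f_t=O(1/T)$ and $\partial\Phi/\partial k_t=O(1)$. So (\ref{key}), (\ref{kappa}), and the Cauchy--Schwarz inequality give $|\Phi(f,k-\lambda\phi)|\le C\sqrt\KK$. This function of $\lambda$ is a quadratic that vanishes at zero. Its leading coefficient $\sum_s\sum_tf_t\phi_t^2$ is at least $c$. Let $\lambda^*$ be its other root.

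\bigskip
Write $\KK(h,w)$ for the minimum of $\KK(h,\Omega)$ over $\alpha$.

\head{Lemma A.4} There is a constant $\epsilon_1\le1$ with the following property. If $\KK(h,w)\le\epsilon_1$ for an admissible $w$, then $D(h)$ is attained at a unique $\Omega^*=\Omega^*(h)$. Its variances lie in $[1/(3M),3M]$, and its weights $w^*$ satisfy $|w^*-w|^2\le C\KK(h,w)$ and $\nabla_w^2\KK(h,w^*)\succeq cI$.

\head{Proof} Let $\mathcal L$ be the space of matrices $\Lambda=\diag(x)+y\iota\iota'$. For moderate $\Omega$ and $T\ge3$,
\begin{equation}\label{norms}
\tr(\Omega^{-1}\Lambda)^2\ge c\tr(Q\Lambda)^2\ge c(1-2/T)|x|^2\ge c|x|^2/3.
\end{equation}
Since $\det\Omega_h=\det\Omega_0$, $\KK(h,\Omega)$ equals $\av{R_i'Q_wR_i}$ plus the sum of $\psi$ over the eigenvalues of $\Omega^{-1}\Omega_h$. Thus every $\Omega$ with $\KK(h,\Omega)\le\KK(h,w)$ satisfies
\[
\|\Omega_h^{-1/2}(\Omega-\Omega_h)\Omega_h^{-1/2}\|_F^2\le C\KK(h,w).
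\]
By (\ref{norms}), its vector of variances is within $C\KK(h,w)^{1/2}$ of that of $w$. For small $\epsilon_1$ this sublevel set is therefore compact, has variances in the stated range, and lies in the convex set $\{\Omega\preceq\frac32\Omega_h\}$. On that convex set, the second derivative of $\ln\det\Omega+\tr(\Omega^{-1}\Omega_h)$ in direction $\Lambda$ is at least $\frac13\tr(\Omega^{-1}\Lambda)^2$. The term $\min_\mu(R_i-\mu\iota)'\Omega^{-1}(R_i-\mu\iota)$ is convex in $\Omega$. This proves uniqueness. By (\ref{norms}), the Hessian in the variances, with $\alpha$ concentrated out, is at least $cI$. The gradient vanishes at $w^*$, so the same holds in the weights.

\head{Proof of Theorem 1} Part (a) is in Lemma A.3. Take $\epsilon_0\le\epsilon_1/2$. Then $\DD$ is compact and $D$ is continuous on it. Lemma A.3 with $\tilde\Omega=\Omega^*(h)$ gives
\begin{equation}\label{twopoint}
\Gamma(h)^2\le CD(h),\qquad|\lambda(h)(\lambda(h)-\lambda^*)|\le C\sqrt{D(h)}\qquad(h\in\DD).
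\end{equation}

(b) Let $h^*$ minimize $D$ over the part of $\DD$ on which $|\lambda-\lambda^*|\le|\lambda|$, with $h^*=0$ if that part is empty. Put $h^\circ=h^*$ on that part and $h^\circ=0$ elsewhere. Since $D(h^\circ)\le D(h)$, (\ref{twopoint}) gives
\[
\Gamma(h-h^\circ)\le CD(h)^{1/2},\qquad|\lambda(h-h^\circ)|\le CD(h)^{1/4}.
\]
Lemma A.2 now bounds $r(h-h^\circ)$.

For any vector $h$, some $s\in\mathcal S$ has $e_s\le C\Gamma/\sqrt T$; call it $s_1$. Then (\ref{geometric}) and (\ref{profile}) give $|b_j|\le C(\Gamma/\sqrt T+|\lambda|/T)$ for $j\le J$. If $J<p<T$, then $T\le7p$, and the same bound for $j\le p$ follows from $|b_j|\le\|B\|_F$. Apply this to $h-h^\circ$ and use $\sum_{j\le p}h_jx^j=\delta_0(x)\sum_jb_jx^j$.

(c) The hyperplane is $\{\lambda=0\}$. For the rest it suffices to show $|\lambda|\le C\Gamma$. Let $C_1$ be a large constant.

Suppose $T\min(1,|1-\rho_j|)\ge C_1$ for all $j$. Let $\omega_j=\omega(j/J)$, where $\omega\ge0$ is a fixed nonzero smooth function supported in $[1/4,3/4]$. The filter
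\[
\frac{\delta_0(x)}{\delta_0(1)}=\prod_j\Big[1+\frac{\rho_j}{1-\rho_j}(1-x)\Big]
\]
maps $b$ to a sequence that vanishes beyond index $p$, and $p<J/4$ for large $C_1$. Multiply that sequence by $\omega_j$ and sum by parts. Since $|\rho_j/(1-\rho_j)|\le2T/C_1$, we get $\sum_{j\le J}\tilde\omega_jb_j=0$ with $\tilde\omega_j=\omega_j+O(1/C_1)$. For large $C_1$, $|\sum_j\tilde\omega_jq_{s_1}^{j-1}|\ge cT$. So (\ref{geometric}) gives $|\bar g_{s_1}|\le Ce_{s_1}/\sqrt T$, and (\ref{profile}) gives $|\lambda|\le C\Gamma$.

Suppose instead that $T\alpha_0\ge C_1^2$. If $T\le C_1$, then $f_1\ge C_1>C_0$, and (\ref{geometric}) at $s=1$ gives $|\lambda|\le CC_1\Gamma$. If $T>C_1$, choose $s_2\in[T/C_1,2T/C_1]$ with $e_{s_2}^2\le CC_1\Gamma^2/T$. By (\ref{riccati}), $k_{s_2}\ge cC_1/T$. For $s=s_1,s_2$, (\ref{geometric}) gives
\[
\sum_{J/2<j\le J}b_j=\upsilon_s\lambda+O(\sqrt Te_s),\qquad
\upsilon_s=\sum_{J/2<j\le J}q_s^{j-1}\Big/\sum_{j\le J}q_s^{j-1}.
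\]
Here $\upsilon_{s_1}\ge c$ and $\upsilon_{s_2}\le e^{-cC_1}$. Fix $C_1$ large and subtract the two equations.

\section*{Appendix B: Theorem 2 Proof}

The main task is to show that the gain from fitting $T$ variances, which is of order $T$, is almost the same at every $h\in\DD$. Use coordinates for $h$ in which $r$ is the Euclidean norm.

Put $\tilde A=\Omega_0^{-1/2}A\Omega_0^{1/2}=I-\tilde B$. We have $\|\Omega_0\|\le C(1+T\alpha_0)$, so (\ref{inverse}) and Lemma A.2 give $\|\tilde B\|_F^2\le C(r^2+\|B\|^2)\le Cr^2$. Because $\det\tilde A=1$ and $\tr\tilde B=0$, the sum of $\psi$ over the eigenvalues of $\tilde A\tilde A'$ equals $\|\tilde B\|_F^2$. Hence $c\Omega_0\preceq\Omega_h\preceq C\Omega_0$ for bounded $r$. Define
\[
S(h)=(I-QB)\Sigma_0(I-QB)'+\alpha_0QB\iota\iota'B'Q+\av{QR_iR_i'Q}.
\]
By (\ref{inverse}),
\[
\KK(h,w)=\sum_t(w_tS_{tt}-\ln w_t)+G(h,w)+\text{const},\qquad G=-\frac{w'Sw}{\iota'w}+\ln\frac{w'\Omega_hw}{\iota'w}.
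\]
The quadratic part of $S-\Sigma_0$ is positive semidefinite with trace $r^2$, and $(QB)_{tt}=-(\iota'B)_t/T$. So the coefficients of the polynomial $S(h)-\Sigma_0$ have bounded operator norms, and their diagonals have bounded $\ell^1$ norms. Also $w'\Omega_hw\ge cT\|\Omega_0\|$. Writing $G$ as a function of $w/\sqrt T$, we see that, for bounded $r$ and moderate $w$,
\begin{equation}\label{G}
\text{every derivative of $G$ that has order $j$ in $w$ has norm }O(T^{-j/2}).
\end{equation}

In particular $\KK(h,w)$ is Lipschitz in $h$ there. Hence there is a constant $r_0$ such that Lemma A.4 applies throughout $\mathcal B$, the union of the open balls of radius $r_0$ about $0$ and $h^*$. By Theorem 1(b), $r(h-h^\circ)<r_0$ on $\DD$ if $\epsilon_0$ is small. Also, $\DD$ contains a ball of constant radius about zero.

Call a map from $\mathcal B$ to a normed space \emph{tame} if it and its derivatives of each order are bounded by constants that depend only on the order, $M$, $p$, and $K$. Bounded multilinear functions of tame maps are tame. Let $\eta=A'w/(w'\Omega_hw)^{1/2}$, let $\dot\eta=\partial\eta/\partial w'$ have columns $\dot\eta_t$, and let $H=I+\diag(w)\nabla_w^2G\diag(w)$.

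\head{Lemma B.1} At $w=w^*(h)$, the following are tame: $w^*-w_0$ in $\ell^1$; $\sqrt T\pi$ and $\Omega_0^{1/2}\eta$ in $\ell^2$; $\sqrt T\Omega_0^{1/2}\dot\eta$ and $T(H^{-1}-I)$ in operator norm; $Q_{w^*}-Q_0$ in Frobenius norm; and $D$. Moreover $D\le Cr^2$.

\head{Proof} The first-order condition is $1/w_t^*=S_{tt}+\partial G/\partial w_t$. By Lemma A.4 its Jacobian has a bounded inverse. Repeated implicit differentiation and (\ref{G}) show that the derivatives of $w^*$ are bounded in $\ell^2$. Then $\sqrt T\nabla_wG$ is tame in $\ell^2$, so $\nabla_wG$ is tame in $\ell^1$. The first-order condition now shows that $(1/w_t^*-1/w_{0t})_t$ is tame in $\ell^1$, and hence so is $w^*-w_0$. The other maps are tame by their definitions, (\ref{G}), $H\succeq cI$, and the envelope theorem. Finally, $D$ has its minimum of zero at $h=0$.

\bigskip
For a random vector $X$, write $\|X\|_j=(E|X|^j)^{1/j}$. A smooth random map is called tame if it is tame in $\|\cdot\|_2$. All $O_p$ and $o_p$ terms below are uniform in $h$.

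\head{Lemma B.2} If a random map $X$ is tame, then $X(h)=O_p(1)$ and $X(h)-X(0)=O_p(r(h))$ on $\mathcal B$. If $X$ is scalar, then also $X(h)=O_p(\|X(h)\|_2+D(h))$ on $\DD$.

\head{Proof} On a ball in $\mathbb R^d$, Sobolev's inequality bounds the squared supremum of a function by a constant times the integrals of its squared derivatives up to order $d$. Apply it to each coordinate, sum, and take expectations. Every derivative of $X$ is then uniformly $O_p(1)$. This proves the first statement, since $r\ge r_0$ outside the ball about zero.

For the second, expand $X$ to third order about $h^\circ$. By Theorem 1(b) the remainder is $O_p(D)$, and it is $O(D)$ in $\|\cdot\|_2$. The Taylor polynomial $X_3(h)$ takes values in a space of random variables of bounded dimension. If $(\chi_j)$ is an orthonormal basis of that space, then $|X_3(h)|\le\|X_3(h)\|_2(\sum_j\chi_j^2)^{1/2}$.

\bigskip
We will use Whittle's (1960) inequality. If $v$ has independent centered elements with eighth moments at most $M$, then $X=v'Pv+x'v$ satisfies
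\begin{equation}\label{whittle}
\|X-EX\|_4\le C(\|P\|_F+|x|).
\end{equation}

Let $U$ and $V$ have rows $u_i'$ and $v_i'$. Put $\hat\Omega=U'M_ZU/n$ and $\vartheta=\eta'(\hat\Omega-\Omega_0)\eta$. Let $\nu(h)$ be $\av{(v_i-QW_ih)(v_i-QW_ih)'}$ minus its mean. Concentrate $\mu$, $\theta$, and $\alpha$ out of $-2l/N$, using (\ref{inverse}), $\av{a_iR_i}=0$, and $\av{a_i^2}=n\alpha_0/N$. Up to a constant, the result is
\begin{equation}\label{F}
F(h,w)=\underbrace{\KK(h,w)+\tr(Q_w\nu(h))+\ln(1+\vartheta)}_{F^\circ(h,w)}-\frac mN\alpha_0\iota'B'Q_wB\iota.
\end{equation}
The last term is $O(mr^2/N)$. Let $F(h)$ be the minimum over admissible $w$.

\head{Lemma B.3} We have $\|\Omega_0^{-1/2}\hat\Omega\Omega_0^{-1/2}-I\|=o_p(1)$. Uniformly over $h\in\mathbb R^d$ and admissible $w$, $\|\nu(h)\|=o_p(1+r^2)$, $\hat r^2=r^2(1+o_p(1))$, and
\[
F(h,w)-F(0,w_0)=\KK(h,w)+o_p(1+\KK(h,w)).
\]

\head{Proof} Write $V=V_1+V_2$, where $V_1$ holds the errors truncated at level $t_0$ and centered. For a unit vector $x$, the elements of $V_1x$ are independent and sub-Gaussian. The Hanson--Wright inequality (Rudelson and Vershynin 2013) bounds the probability that $x'V_1'M_ZV_1x$ is more than $n\epsilon$ from its mean by $2e^{-c'n}$, where $c'>0$ depends on $\epsilon$ and $t_0$. A $1/4$-net with $9^T$ points and $T=o(n)$ give $\|V_1'M_ZV_1-EV_1'M_ZV_1\|=o_p(n)$.

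For a matrix with independent centered entries $x_{it}$, Lata\l a (2005) bounds the expected norm by a constant times
\[
\max_i\Big(\sum_tEx_{it}^2\Big)^{1/2}+\max_t\Big(\sum_iEx_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}Ex_{it}^4\Big)^{1/4}.
\]
So $E\|V_2\|\le C[\sqrt N/t_0^3+(NT)^{1/4}]$. Also $EV'M_ZV/n=\Sigma_0+O(m/N)$. Letting $N\to\infty$ and then $t_0\to\infty$ gives $\|V'M_ZV/n-\Sigma_0\|=o_p(1)$. The same argument gives $\|\nu(0)\|=o_p(1)$. The cross terms in $\hat\Omega$ vanish if $\alpha_0=0$. Otherwise they are negligible, because $|\Omega_0^{-1/2}\iota|^2\le1/\alpha_0$ and $E|V'a/n|^2\le CT\alpha_0/n$. This proves the first claim, and it shows that $\vartheta=o_p(1)$ uniformly.

Apply (\ref{whittle}) to each element of the quadratic polynomial $\nu(h)-\nu(0)$. Its coefficients have Frobenius norm $O_p(\sqrt{T/N})$, and their diagonals have Euclidean norm $O_p(N^{-1/2})$. The diagonal of $\nu(0)$ has Euclidean norm $O_p(\sqrt{T/N})$. Hence
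\[
\tr(Q_w\nu(h))-\tr(Q_0\nu(0))=o_p(1+r^2+|w-w_0|),
\]
and Lemma A.3 gives the displayed claim. Finally, the coefficients of $\hat r^2-r^2$ have mean $O(m/N)$ and, by (\ref{whittle}), variance $O(1/N)$.

\bigskip
For $h\in\mathcal B$ write $w_t=w_t^*(h)(1+x_t)$. By Lemma A.4 and (\ref{G}), there is a constant $x_0$ such that, on $|x|\le x_0$, the weights are moderate and the Hessian of $\KK$ in $x$ is at least $cI$. Let $F^\circ(h)$ be the minimum of $F^\circ(h,w)$ over this ball. Put $\Psi=A'\Omega^{*-1}A-\Omega_0^{-1}$, and let $\xi(h)$ be $\sqrt N\av{u_i'\Psi u_i-2R_i'Q_{w^*}Au_i}$ minus its mean.

\head{Lemma B.4} On $\mathcal B$, the minimizing $x$ has $|x|=o_p(1)$, and
\[
N[F^\circ(h)-F^\circ(0)]=ND(h)+\sqrt N\xi(h)+O_p\big(\sqrt{\bar m}\,r+\sqrt{TD}\big)+o_p(1).
\]

\head{Proof} \emph{Step 1: the control function.} Write $\hat\Omega-\Omega_0=\av{u_iu_i'-Eu_iu_i'}+\Theta$. Up to a nonrandom matrix, $\Theta$ equals $U'P_0U$ with $P_0=M_Z/n-I/N$. This matrix has trace zero, nuclear norm $2m/N$, and $\|P_0\|_F^2=m/(nN)$, and $P_0a=ma/(nN)$. The mean $E\Theta=\diag(\sum_iP_{0,ii}Ev_{it}^2)$ is zero for homogeneous errors and $O(m/N)$ otherwise. So, for $x'\Omega_0x\le1$ and $y'\Omega_0y\le1$, (\ref{whittle}) gives
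\begin{equation}\label{Theta}
\|x'\Theta y\|_2\le C\sqrt{\bar m}/N,\qquad\|x'(\hat\Omega-\Omega_0)y\|_2\le C/\sqrt N.
\end{equation}
By Lemma B.1, the maps $\sqrt N\vartheta$, $\sqrt N\nabla_w\vartheta$, and $N\eta'\Theta\eta/\sqrt{\bar m}$, evaluated at $w^*$, are tame.

\emph{Step 2: the gradient.} Let $g$ be the gradient of $\tr(Q_w\nu)+\vartheta$ in $x$ at $x=0$. Note that $\partial(y'Q_wy)/\partial w_t=(y_t-\pi'y)^2$. Put
\[
\zeta_i=\Xi v_i+\bar\zeta_i,\qquad\Xi=\iota\pi'+(I-\iota\pi')B,\qquad\bar\zeta_i=(I-\iota\pi')(a_iB\iota+R_i).
\]
Then $\sqrt Ng=g_0+g_1+g_2$, where $g_0=\sqrt N\av{p_i}$, $g_1=\sqrt N\av{q_i-Eq_i}$, and
\begin{align*}
p_{it}&=w_{0t}(v_{it}^2-Ev_{it}^2),\qquad g_{2t}=2\sqrt Nw_t^*\dot\eta_t'\Theta\eta,\\
q_{it}&=(w_t^*-w_{0t})v_{it}^2+w_t^*\big[\zeta_{it}^2-2v_{it}\zeta_{it}+2(\dot\eta_t'u_i)(\eta'u_i)\big].
\end{align*}
The vector $g_0$ does not depend on $h$, and $Eg_{0t}^4\le C$. By (\ref{Theta}), $\sqrt{N/\bar m}\,g_2$ is tame. Let $\omega_i=1+|a_i|/\sqrt{\alpha_0}+\sup_{r(h)\le1}|QR_i(h)|$, with $0/0=0$, so that $\av{\omega_i^2}\le C$. The maps $\Xi$ and $\Omega_0^{1/2}\dot\eta$ are tame in Frobenius norm, and $\bar\zeta_i/\omega_i$ is tame in $\ell^2$. Apply (\ref{whittle}) to each $q_{it}$ and use $\|X\|_4^2\le\sum_t\|X_t\|_4^2$. This shows that $(q_i-Eq_i)/\omega_i$ is tame in $\|\cdot\|_4$. In particular $g_1$ is tame.

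\emph{Step 3: minimization.} With $\psi_3(x)=x-\ln(1+x)-x^2/2$, we have
\[
F^\circ(h,w)=F^\circ(h,w^*)+\tilde g'x+\tfrac12x'Hx+\sum_t\psi_3(x_t)+\varrho(x).
\]
Here $|\tilde g-g|=O_p(1/N)$ by Step 1, and $\varrho$ and its gradient vanish at zero. The scaling used for (\ref{G}), together with Lemma B.3, gives $\|\nabla^2\varrho\|\le C|x|T^{-3/2}+o_p(1/T)$. So $F^\circ$ is strongly convex on the ball with probability approaching one.

Let $\hat x=-H^{-1}g$. By Step 2 and Lemma B.1, $|\hat x+g_0/\sqrt N|=O_p(N^{-1/2})$. Hence $|\hat x|^2=O_p(T/N)$ and $\sum_t\hat x_t^4=O_p(T/N^2)$. The gradient of $F^\circ$ at $\hat x$ is therefore $o_p(N^{-1/2})$, and the value at $\hat x$ is within $o_p(1/N)$ of the minimum. Moreover, replacing $\hat x$ by $-g_0/\sqrt N$ changes $\sum_t\psi_3(\hat x_t)$ by $O_p(\sqrt TN^{-3/2})$. Thus
\begin{equation}\label{min}
F^\circ(h)=F^\circ(h,w^*)-\tfrac12g'H^{-1}g+\sum_t\psi_3(-g_{0t}/\sqrt N)+o_p(1/N).
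\end{equation}
The sum does not depend on $h$.

\emph{Step 4: the quadratic term.} We have
\[
Ng'H^{-1}g=|g_0|^2+2g_0'g_1+2g_0'g_2+|g_1+g_2|^2+Ng'(H^{-1}-I)g.
\]
By Lemmas B.1 and B.2, the last three terms differ from their values at $h=0$ by $O_p(\sqrt{\bar m}\,r)$. It remains to treat $g_0'g_1=N^{-1}\sum_{i,j}p_i'(q_j-Eq_j)$.

Terms with $i\ne j$ are centered, and they are uncorrelated across unordered pairs. Since $Var(p_i)\preceq CI$, they contribute variance at most $C\av{\omega_j^2}$. Terms with $i=j$ contribute variance at most $CN^{-2}\sum_iT\omega_i^2\le CT/N$. The same bounds hold for derivatives in $h$. So $g_0'g_1-Eg_0'g_1$ is tame.

By independence over $t$, only the coefficients of $v_{it}^2$ and $v_{it}$ in $q_{it}$ affect the mean. They are, respectively,
\begin{align*}
\beta_t^{(2)}&=w_t^*-w_{0t}+w_t^*(\Xi_{tt}^2-2\Xi_{tt}+2\dot\eta_{tt}\eta_t),\\
\beta_{it}^{(1)}&=2w_t^*\big[(\Xi_{tt}-1)\bar\zeta_{it}+a_i(\eta_t\,\dot\eta_t'\iota+\dot\eta_{tt}\,\eta'\iota)\big],
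\end{align*}
and
\[
Eg_0'g_1=\sum_tw_{0t}\av{Var(v_{it}^2)}\beta_t^{(2)}+\sum_tw_{0t}\av{E(v_{it}^3)\beta_{it}^{(1)}}.
\]
Because $\Xi_{tt}=(A'\pi)_t$, Lemma B.1 shows that $\beta^{(2)}$ is tame in $\ell^1$. So the first sum is tame. Each $\beta_i^{(1)}/\omega_i$ is tame in $\ell^2$, so the second sum is $\sqrt T$ times a tame map. This suffices when $\bar m\ge T$. For homogeneous errors, $\av{a_i}=0$ removes the terms in $a_i$, and the second sum is at most $C\sqrt T\av{|QR_i|^2}^{1/2}\le C\sqrt{TD}$ in absolute value.

\emph{Step 5: the value at $w^*$.} By (\ref{inverse}), $A'\Omega^{*-1}A=A'Q_{w^*}A+\eta\eta'$. Expanding the logarithm in (\ref{F}) gives
\[
NF^\circ(h,w^*)=ND+\sqrt N\xi+N\eta'\Theta\eta-\tfrac12N\vartheta^2+o_p(1)
\]
plus a term that does not depend on $h$. Apply Step 1 and Lemma B.2, and substitute in (\ref{min}).

\bigskip
The next lemma replaces $\xi$ by a linear function of a quadratic polynomial. For a pair $\Delta=(P,(x_i)_{i\le N})$, with $P$ symmetric and $x_i\perp\iota$, put $\|\Delta\|^2=\frac12\|P\|_F^2+\av{x_i'Q_0x_i}$. Let $\ZZ(\Delta)$ be
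\[
\sqrt N\av{\tfrac12u_i'\Omega_0^{-1/2}P\Omega_0^{-1/2}u_i-x_i'Q_0v_i}
\]
minus its mean. By (\ref{whittle}), $\|\ZZ(\Delta)\|_2\le C\|\Delta\|$. Let $\Pi$ project symmetric matrices on the orthogonal complement of $\Omega_0^{-1/2}\mathcal L\Omega_0^{-1/2}$. Define
\[
\Delta(h)=\big(\Pi(\tilde A\tilde A'),(QR_i)_i\big)=\Delta_1h+\Delta_2(h,h),
\]
where $\Delta_1$ is linear, $\Delta_2$ is bilinear, and both are bounded. The values of $\Delta(h)$ span a space $\mathcal V$ of dimension at most $d+d^2$. So $\ZZ(\Delta)=O_p(\|\Delta\|)$ uniformly on $\mathcal V$.

\head{Lemma B.5} On $\DD$, $\big|\|\Delta(h)\|^2-D\big|\le CrD$ and $\xi(h)=2\ZZ(\Delta(h))+O_p(r\sqrt D)$.

\head{Proof} Let $\tilde\Omega=\Omega_0^{-1/2}\Omega^*\Omega_0^{-1/2}$, $Y=\tilde A\tilde A'-\tilde\Omega$, and $\tilde\Psi=\Omega_0^{1/2}\Psi\Omega_0^{1/2}$. The proof of Lemma A.4 gives $\|Y\|_F\le C\sqrt D$, and $\sqrt D\le Cr$. So $\tilde A$, $\tilde\Omega$, and their inverses are $I+O(r)$. Since $\tilde\Psi=\tilde A'\tilde\Omega^{-1}Y\tilde A'^{-1}$, we have $\|\tilde\Psi-Y\|_F\le Cr\sqrt D$.

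For $\Lambda\in\mathcal L$ and $\tilde\Lambda=\Omega_0^{-1/2}\Lambda\Omega_0^{-1/2}$, the first-order condition for $\Omega^*$ is
\[
\tr(\tilde\Lambda\tilde\Omega^{-1}Y\tilde\Omega^{-1})=-\av{R_i'Q_{w^*}\Lambda Q_{w^*}R_i}.
\]
By (\ref{norms}) the right side is $O(D\|\tilde\Lambda\|_F)$. Hence $\|Y-\Pi Y\|_F\le Cr\sqrt D$. As $\Pi Y=\Pi(\tilde A\tilde A')$,
\[
\|\tilde\Psi-\Pi(\tilde A\tilde A')\|_F\le Cr\sqrt D.
\]
Now $D=\tr\tilde\Psi-\ln\det(I+\tilde\Psi)+\av{R_i'Q_{w^*}R_i}$. Expanding the logarithm and using $\|Q_{w^*}-Q_0\|\le Cr$ proves the first claim.

The same bounds and (\ref{whittle}) give $\|\xi-2\ZZ(\Delta(h))\|_2\le Cr\sqrt D$. This random map is tame, because $\|\Omega_0^{1/2}Q\|\le C$, (\ref{inverse}), and Lemma B.1 make $\tilde\Psi$ tame in Frobenius norm. Lemma B.2 and $D\le Cr\sqrt D$ finish the proof.

\head{Proof of Theorem 2} By Lemmas B.3 and A.3, $F$ is continuous and coercive with probability approaching one, so a minimizer $(\hat h,\hat w)$ exists. Lemma B.3 gives $\KK(\hat h,\hat w)=o_p(1)$, so $\hat h\in\DD$. The same argument applies to the minimizer over $w$ at $h=0$.

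Take $\epsilon_0$ small enough that, by Lemma A.4, every admissible $w$ with $\KK(h,w)\le\epsilon_0$ has $|x|\le x_0$. Conversely, if $r(h)\le c$, the minimizer in Lemma B.4 is admissible with probability approaching one. In particular $F(0)=F^\circ(0)$. Define
\[
\mathcal Q(h)=ND(h)+2\sqrt N\ZZ(\Delta(h)).
\]
Lemmas B.4 and B.5 and (\ref{F}) give
\begin{align}
N[F(h,w)-F(0)]&\ge\mathcal Q(h)-\mathcal R(h)&&\text{if $w$ is admissible and }\KK(h,w)\le\epsilon_0,\label{lower}\\
N[F(h)-F(0)]&\le\mathcal Q(h)+\mathcal R(h)&&\text{if }r(h)\le c,\label{upper}
\end{align}
where
\[
\mathcal R(h)=O_p\Big(\big(r+\sqrt{T/N}\big)\sqrt{ND}+\sqrt{\bar m}\,r+\bar mr^2\Big)+o_p(1).
\]
At $(\hat h,\hat w)$, (\ref{lower}) yields $0\ge-LR(\varphi_0)\ge ND-O_p(\sqrt{ND})-O_p(1+\bar mr^2)$. The theorem follows.

\section*{Appendix C: Proof of Theorems 3 and 4}

\textbf{Lemma C.1}. Assume C1--C4, and let $\Delta\in\mathcal V$ be nonrandom with $\|\Delta\|=1$. Then $\ZZ(\Delta)$ has variance in $[c,C]$ and, after standardization, converges to $\mathcal N(0,1)$. For homogeneous errors the variance is $1+O(m/N)$.

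\head{Proof} Write $\Delta=(\Omega_0^{1/2}P\Omega_0^{1/2},(x_i)_i)$. By the definition of $\Pi$, the matrix $P$ has zero diagonal and $\iota'P\iota=0$. So $\ZZ(\Delta)=\sqrt N\av{\frac12v_i'Pv_i+t_i'v_i}$, where $t_i=a_iP\iota-Q_0x_i$. With $\Sigma_i=Var(v_i)$, its variance is
\[
\av{\tfrac12\tr(P\Sigma_i)^2+t_i'\Sigma_it_i}.
\]
By C1 and C4, this changes by a bounded factor if $\Sigma_i$ is replaced by $\Sigma_0$. Since $\av{a_ix_i}=0$, it then becomes
\[
\tfrac12\tr(P\Sigma_0)^2+(n/N)\alpha_0\iota'P\Sigma_0P\iota+\av{x_i'Q_0x_i}.
\]
Without the factor $n/N$, this is $\|\Delta\|^2$. Each element of $t_i$ is a linear function of $(1,z_i',c_i)$, so C4 gives $\max_i|t_i|^2=o(N)$. Also $\sum_i|t_i|^2\le CN$. By (\ref{whittle}), Lyapunov's condition holds with fourth moments.

\head{Proof of Theorem 3} Define $\mathsf s$ by $h'\mathsf s=\ZZ(\Delta_1h)$, and let $\mathcal I=Var(\mathsf s)$. By Lemma B.5, $h'\mathcal Jh=\|\Delta_1h\|^2\ge s_Nr(h)^2$.

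Theorem 2 and $\bar mr^2\le\bar mD/s_N=o(ND)$ give $ND(\hat h)=O_p(1)$. Where $ND(h)$ is bounded, $r^2=O(1/(Ns_N))$. So both $\sqrt Nr^2$ and $\bar mr^2$ tend to zero there, and
\[
\mathcal R=o_p(1),\qquad\mathcal Q(h)=Nh'\mathcal Jh+2\sqrt Nh'\mathsf s+o_p(1).
\]
The quadratic is minimized by $\tilde h=-\mathcal J^{-1}\mathsf s/\sqrt N$. We have $N\tilde h'\mathcal J\tilde h=O_p(1)$ and $\sqrt Nr(\tilde h)^2=o_p(1)$, so $ND(\tilde h)=O_p(1)$ by Lemma B.5. Applying (\ref{lower}) at $\hat h$ and (\ref{upper}) at $\tilde h$ gives
\[
N(\hat h-\tilde h)'\mathcal J(\hat h-\tilde h)=o_p(1),\qquad LR(\varphi_0)=\mathsf s'\mathcal J^{-1}\mathsf s+o_p(1).
\]
Lemma C.1 and the Cram\'er--Wold device complete the proof.

\head{Proof of Theorem 4} (a) On the stated event, $ND(\hat h)=O_p(1)$, $r(\hat h)\to0$, and $\mathcal R(\hat h)=o_p(1)$. With $\hat\Delta=\sqrt N\Delta(\hat h)$, (\ref{lower}) and Lemma B.5 give
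\[
LR(\varphi_0)\le-\|\hat\Delta\|^2-2\ZZ(\hat\Delta)+o_p(1).
\]
By Lemma A.2, all eigenvalues of the quadratic form $\Gamma^2$ except the smallest are at least $c$. Let $e$ be a unit eigenvector for the smallest. By (\ref{twopoint}), $\hat h=te+O_p(N^{-1/2})$ with $|t|\le r(\hat h)$. Hence $\hat\Delta$ is within $o_p(1)$ of the nonrandom cone
\[
\{\Delta_1h+y\Delta_2(e,e):\ h\in\mathbb R^d,\ y\ge0\}\subset\mathcal V.
\]
This cone is a subspace of dimension at most $d$, or a half-space of dimension at most $d+1$. Pass to a subsequence along which its type and dimension are constant. By Lemma C.1, the supremum of $-\|\Delta\|^2-2\ZZ(\Delta)$ over the cone converges to a variable no larger than $\sum_{j\le d}Z_j^2+\max(0,Z_{d+1})^2$, with independent standard normal $Z_j$. That variable is $\bar\chi^2_d$.

(b) Take $\epsilon_N=[\ln(N/m)]^{-1/2}$. On the event $m\,r(\hat h)^2>\epsilon_N$, Theorem 2 gives $LR(\varphi_0)=O_p(1/\epsilon_N)\,m\,r(\hat h)^2$. By Lemma B.3, this is below $m\ln(N/m)\hat r(\hat h)^2$ except with vanishing probability. On the complementary event, apply (a).

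(c) If $\varphi_0+h\in\mathcal C$ and $w$ attains $F(h)$, then
\[
N[F(h,w)-F(0)]\le LR(\varphi_0+h)\le x_\tau+Cm\ln(N/m)[r(h)^2+r(\hat h)^2].
\]
We have $F(0)\le F(0,w_0)$ and $m\ln(N/m)=o(N)$. So Lemmas A.3 and B.3 give $\KK(h,w)=o_p(1)$ uniformly on $\mathcal C$. Since $\hat\varphi\in\mathcal C$, (\ref{lower}) now gives the bound on $\sup ND$. Under the condition on $s_N$, it follows that $\sup ND=O_p(1)$ and that the added term in the definition of $\mathcal C$ is $o_p(1)$. The proof of Theorem 3 then gives $LR(\varphi_0+h)\ge N(h-\hat h)'\mathcal J(h-\hat h)-o_p(1)$.

(d) In the design of (\ref{example}), take $T=3$, $y_{i0}=0$, normal errors, and $\gamma=1-N^{-1/8}$. Replace $c_i=0$ by a common value $c_i=\bar c$. Then $\alpha_0=0$ still, and $R_{it}=h(t-1)\bar c$. Put $h_N=\gamma-1$, and choose $\bar c$ so that the second component of $\sqrt N\Delta(h_N)$ has norm one. By (\ref{example}), $\sqrt N\Delta(h)$ has orthonormal coordinates
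\[
\big(C_N\sqrt N\,h(h-h_N),\ h/h_N\big),
\]
where $C_N$ has a positive limit. By Theorem 2 and Lemma B.5, these coordinates are $O_p(1)$ at $\hat h$. Since $\sqrt Nh_N^2\to\infty$, the second is within $o_p(1)$ of $\{0,1\}$, and so $r(\hat h)\overset{p}{\to}0$. Conversely, every bounded part of the two lines $\mathbb R\times\{0,1\}$ is approached uniformly by such coordinates. Therefore (\ref{lower}), (\ref{upper}), and Lemma C.1 show that $LR(\varphi_0)$ converges in distribution to the maximum of $2x_1Z_1+2x_2Z_2-x_1^2-x_2^2$ over those lines. This maximum is $Z_1^2+\max(0,2Z_2-1)$.

\bigskip\bigskip
\noindent\textbf{\Large References:}

\begin{description}
\item Ahn, S. C., Thomas, G. M. (2023). Likelihood-based inference for dynamic panel data models. \textit{Empirical Economics} 64, 2859-2909.
\item Alvarez, J., Arellano, M. (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \textit{Econometrica} 71, 1121-1159.
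\item Alvarez, J., Arellano, M. (2022). Robust likelihood estimation of dynamic panel data models. \textit{Journal of Econometrics} 226, 21-61.
\item Anderson, T. W., Amemiya, Y. (1988). The asymptotic normal distribution of estimators in factor analysis under general conditions. \textit{Annals of Statistics} 16, 759-771.
\item Andrews, D. W. K., Li, M., Zheng, Y. (2026). Robust inference for the regression coefficients in dynamic panel data models. arXiv:2612.20343.
\item Andrews, I., Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \textit{Econometrica} 84, 1249-1264.
\item Bai, J. (2013). Fixed-effects dynamic panel models, a factor analytical method. \textit{Econometrica} 81, 285-314.
\item Bai, J., Mones, P. (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.
\item Bun, M. J. G., Carree, M. A., Juodis, A. (2017). On maximum likelihood estimation of dynamic panel data models. \textit{Oxford Bulletin of Economics and Statistics} 79, 463-494.
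\item Chamberlain, G. (1982). Multivariate regression models for panel data. \textit{Journal of Econometrics} 18, 5-46.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \textit{Annals of Mathematical Statistics} 25, 573-578.
\item Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \textit{Journal of Econometrics} 173, 175-188.
\item Kruiniger, H. (2025). Uniform quasi ML based inference for the panel AR(1) model. arXiv:2508.20855, revised December 2026.
\item Lata\l a, R. (2005). Some estimates of norms of random matrices. \textit{Proceedings of the American Mathematical Society} 133, 1273-1282.
\item Norkut\.e, M., Westerlund, J. (2021). The factor analytical approach in near unit root interactive effects panels. \textit{Journal of Econometrics} 221, 569-590.
\item Phillips, R. F. (2010). Iterated feasible generalized least-squares estimation of augmented dynamic panel data models. \textit{Journal of Business \& Economic Statistics} 28, 410-422.
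\item Phillips, R. F. (2017). Quasi maximum-likelihood estimation of dynamic panel data models. arXiv:1702.00662.
\item Rotnitzky, A., Cox, D. R., Bottai, M., Robins, J. (2000). Likelihood-based inference with singular information matrix. \textit{Bernoulli} 6, 243-284.
\item Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electronic Communications in Probability} 18(82), 1-9.
\item Sentana, E. (2024). Finite underidentification. \textit{Journal of Econometrics} 240, 105692.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. New York, NY: Springer.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory of Probability and Its Applications} 5, 302-305.
\end{description}

\end{document}
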